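# Learning from Non-Myopic Agents of Unknown Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal plays $T$ rounds against an agent whose payoffs she does not know. The agent maximizes $\gamma$-discounted utility, so he may mislead her now to gain later. Let $T_\gamma=1/(1-\gamma)$. Haghtalab, Lykouris, Nietert and Wei (2022) asked whether a principal who does not know $\gamma$ can avoid a regret overhead of $T_\gamma\log T$. We show that she can.

For fixed games, we give a reduction that re-tests a short certificate under growing delays. In security games with $n$ targets, its regret is $O(n\log T)+\widetilde O(nT_\gamma)$, where the second term does not depend on $T$. The previous bound was $\widetilde O(n\log T(\log T+T_\gamma))$. We also show that the $\log T$ term is necessary.

In pricing with adversarial $d$-dimensional contexts, tests cannot be repeated, and $\log T$ tests are too many. There we introduce *amnesty*, a mechanism under which a buyer of any patience prefers to expose a false estimate. It gives regret $O(d\log\log T+dT_\gamma\log^2(2dT_\gamma))$ with no knowledge of $\gamma$. The first term is optimal even for myopic buyers.

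## 1 Introduction

Many learning systems collect data from the same party that their decisions affect. A defender learns which targets to protect by watching an attacker. An ad exchange learns what to charge by watching an advertiser. A party who expects to return has a reason to distort this data. The usual remedy is to wait before using an observation, until its consequences are too distant to matter to him. The necessary wait depends on his patience, which is as private as his payoffs.

We consider a principal who commits to a learning algorithm and an agent who responds optimally under a discount factor $\gamma$. The principal knows neither $\gamma$ nor an upper bound on it. Her *strategic regret* compares her payoff with what she would earn from a best-responding agent whose payoffs she knew.

Two lines of research meet here. For security games, Haghtalab et al. (2022) obtain regret $\widetilde O(n(\log T+T_\gamma))$ when $\gamma$ is known and $\widetilde O(n\log T(\log T+T_\gamma))$ when it is not. They ask "whether a regret overhead of $T_\gamma\log T$ can be avoided when the discount factor $\gamma$ is unknown." For pricing with adversarial contexts, the optimal dependence on $T$ is $\log\log T$ against a myopic buyer (Liu et al., 2021). Against a strategic buyer, the best bound we know of is $O(\log^2T)$ (Zhiyanov and Drutsa, 2020). Both gaps raise the same question:

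> *Can a principal who knows nothing about the agent's patience match the regret achievable against a myopic agent, up to an additive cost that does not grow with the horizon?*

### 1.1 Our Results and Techniques

The answer is yes in both settings.

**Fixed games (Section 3).** We reduce learning with unknown $\gamma$ to a search procedure that returns a near-optimal action and a few tests certifying it. A search is adaptive, so each query needs its own delay. The tests are non-adaptive, so they share one delay. We repeat them each time the delay doubles. For security games with slope bound $C$ and width $W$, this gives regret
$$O\big(n\log T+nT_\gamma\log^2(2nCT_\gamma/W)\big).$$
This recovers the known-$\gamma$ guarantee and answers the question of Haghtalab et al. An $\Omega(\log T)$ lower bound shows that the dependence on $T$ is optimal.

**Contextual pricing (Section 4).** For linear values and adversarial contexts, we obtain regret
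$$O\big(d\log\log T+dT_\gamma\log^2(2dT_\gamma)\big).$$
We keep relaxed feasible sets at $O(\log\log T)$ scales, with longer delays at finer scales. A patient buyer can make a coarse set narrow and wrong, so we audit its predictions. A failed audit starts a new learner. We arrange that the buyer *could* earn at least as much from this learner as from any continuation after passing the audit. He therefore never confirms a false prediction, whatever his discount factor.

We have not optimized constants, running time or the factor $\log^2T_\gamma$. Agents with random payoff shocks are outside our scope.

### 1.2 Further Related Work

**Non-myopic agents in Stackelberg games.** Haghtalab et al. (2022) show that delays induce approximate best responses. We use that principle, their structural results on security games, and a variant of their CLINCH search. For unknown $\gamma$, they run one copy of their learner per delay, following Lykouris et al. (2018).

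**Strategic buyers.** Amin et al. (2013) introduced the pricing model and proved an $\Omega(\min\{T,T_\gamma\})$ lower bound. Without contexts, Mohri and Muñoz Medina (2014) and Drutsa (2017) brought the dependence on $T$ down to $\log\log T$, using penalty rounds tuned to a bound on $\gamma$. Zuo (2026) studies sellers who offer menus. Amin et al. (2014) and Golrezaei et al. (2021) treat stochastic contexts.

**Geometric search.** Unbalanced search is due to Kleinberg and Leighton (2003), and relaxed cuts for pricing to Cohen et al. (2020). Our cuts at volume quantiles, and their analysis, follow Liu et al. (2021). From Feng and Rezaeimoghadam (2026) we take the rule of exploring at the first active scale whose relaxed set is wide, with a set that retains the true parameter serving as a certificate. We also use their inferred feedback for clipped prices.

**Verification and leniency.** Karnin (2016) separates search from verification in bandits, and Chen et al. (2019) use replay to detect change. Rewarding self-reports is a classical idea in law enforcement (Kaplow and Shavell, 1994).

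## 2 Preliminaries

**Environment.** There are $T\ge4$ rounds and an arbitrary fixed sequence of contexts. In round $t$, both players see the context, the principal plays $x_t$, and the agent responds with $y_t$ from a finite set. Both moves are public. The principal earns $U_t(x_t,y_t)\in[0,1]$. The agent earns a bounded payoff $V_t(x_t,y_t)$, where $\max_yV_t(x,y)\in[0,1]$ for every $x$. Payoffs depend on $t$ only through the context. A response is *$\varepsilon$-best* if its payoff is within $\varepsilon$ of this maximum.

**Non-myopic agent.** The agent has a discount factor $\gamma\in[0,1)$. He knows the algorithm but not its coins. Each response is the first move of a plan that maximizes $\mathbb E\sum_{r\ge t}\gamma^{r-t}V_r(x_r,y_r)$, with ties broken arbitrarily.

The expectation covers the principal's coins and the agent's forecast of future contexts. The forecast can be any distribution over admissible context sequences that is unaffected by future play. It may be exact or wrong, and it may change between rounds.

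**Strategic regret.** Let $\mathrm{OPT}_t$ be the supremum of $U_t(x,y)$ over pairs in which $y$ is a best response to $x$. The regret is $\mathbb E\sum_t(\mathrm{OPT}_t-U_t(x_t,y_t))$. Each round contributes at most $1$.

**Sealed responses.** We say $y_t$ is *sealed for $D$ rounds* if the principal's actions before round $t+D$ do not depend on it. In our algorithms the state, and hence the seal, is determined by the public history up to and including $x_t$.

**Lemma 2.1** (cf. Haghtalab et al., 2022, Proposition 2.1). *A response sealed for $D$ rounds is $T_\gamma e^{-D/T_\gamma}$-best. A response that is never read is an exact best response.*

## 3 Warm-Up: Additive Regret in Fixed Games

This section has no contexts. Call an action *$\delta$-optimal* if every best response to it pays the principal at least $\mathrm{OPT}-\delta$.

**Definition 3.1.** A *$(q,K,\kappa)$-certifying search*, with $q\ge 1$ and $0<\kappa\le1/2$, takes $\delta\in(0,1]$ and sets $\varepsilon=\kappa\delta$. It makes between $1$ and $q\ln(1/\varepsilon)$ adaptive queries. It then fails or returns a *record*, consisting of an action and at most $K$ *tests* $(z,y)$. It must have two properties.

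- *Completeness.* If all responses were $\varepsilon$-best, it does not fail, and in each test $y$ is the only $\varepsilon$-best response to $z$.
- *Soundness.* Whatever the responses were, if in each test $y$ is an $\varepsilon$-best response to $z$, then the returned action is $\delta$-optimal.

**Algorithm overview.** Epoch $j$ seals responses for $2^j$ rounds. Searching in every epoch would take order $q\log^2T$ queries. We instead keep a record until it fails a test or its precision becomes insufficient.

> **Algorithm 1: Search and replay.** Start with no record. For $j=1,2,\dots$:
> 1. If there is a record made in an epoch $i\ge j/2$, play each of its test actions once. Play its action for $2^j$ rounds, then read the test responses. If all are as predicted, go to the next epoch.
> 2. Run the search with $\delta=16^{-j}$. After each query, play the old record's action for $2^j$ rounds before reading the response. If there is no record, play any fixed action in these rounds.
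> 3. Replace the record by the output, or by no record if the search fails.
>
> Only responses to tests and queries are ever read.

**Regret guarantee and its analysis.**

**Theorem 3.2.** *For every $\gamma$ and $T$, Algorithm 1 has regret $O\big((K+q)\log T+qT_\gamma\log^2(T_\gamma/\kappa)\big)$.*

We apply this to the *security games* of Haghtalab et al. (2022). The principal chooses a coverage vector $x$ in a closed, convex, downward-closed set $X\subseteq[0,1]^n$. The agent attacks a target $y\in[n]$. The payoffs are $U_y(x_y)$ and $V_y(x_y)$, both in $[0,1]$. Their assumptions are as follows.

- Each $U_y$ is increasing and $C$-Lipschitz.
- Each $V_y$ is decreasing, with difference quotients of magnitude in $[1/C,C]$.
- If $y$ is a best response to some $x\in X$, it is a best response to some $x\in X$ with $x_y\ge W$.

The principal knows $X$, $U$, $C\ge1$ and $W\in(0,1]$.

**Theorem 3.3.** *In security games, a deterministic algorithm that knows neither $\gamma$ nor $T$ has regret*
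$$O\big(n\log T+nT_\gamma\log^2(2nCT_\gamma/W)\big).$$
*Moreover, every algorithm has worst-case regret $\Omega(\log T)$, even when $n=3$, $C=2$, $W=1/4$ and $\gamma=0$.*

To see why the upper bound holds, split time at the first epoch whose seal is long enough for this agent. The earlier epochs have total length $\widetilde O(nT_\gamma)$, so we can concede them. From then on, passing the tests proves that a record is near-optimal. New records never fail a test, so later searches occur in geometrically spaced epochs. The full proofs are in Appendix B.

## 4 Contextual Pricing using Audits and Amnesty

The principal is now a seller and the agent a buyer. He has a private $\theta\in[-1,1]^d$. Round $t$ has context $u_t\in[-1,1]^d$ and value $v_t=\langle\theta,u_t\rangle\in[0,1]$. The seller posts $p_t\in[0,1]$, and the buyer chooses $a_t\in\{0,1\}$. He earns $a_t(v_t-p_t)$, and the regret is $\mathbb E\sum_t(v_t-a_tp_t)$.

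**Questions and cuts.** Write $[z]=\min\{1,\max\{0,z\}\}$. To *ask* $z\in\mathbb R$ is to post $[z]$. The *answer* $b$ is $1$ if $z\le0$, is $0$ if $z\ge1$, and is $a_t$ otherwise. It is *$\varepsilon$-accurate* if
$$b=1\Rightarrow v_t\ge z-\varepsilon\qquad\text{and}\qquad b=0\Rightarrow v_t\le z+\varepsilon .$$
An $\varepsilon$-best response gives an $\varepsilon$-accurate answer. Posting $[z]$ costs at most $v_t-z$ if $b=1$. The same bound holds if $z<v_t$ and the decision is never read.

To *cut* a set by $(u,z,b)$ with margin $\mu$ is to keep the points $\phi$ with $\langle\phi,u\rangle\ge z-\mu$ if $b=1$, or with $\langle\phi,u\rangle\le z+\mu$ if $b=0$. Let $\operatorname{width}(S,u)=\max_{\phi\in S}\langle\phi,u\rangle-\min_{\phi\in S}\langle\phi,u\rangle$.

**Ladders.** A ladder has levels $k=1,\dots,L$. Level $k$ has a width threshold $w_k$, a quantile $\rho_k\le1/4$ and a seal $D_k$, where $1=w_0\ge w_1\ge\dots\ge w_L$. Put $\lambda_k=\rho_kw_k/(4d)$.

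> **Algorithm 2: Ladder.** Initially every level is active and $S_k=[-2,2]^d$. In round $t$:
> 1. Open each answer whose seal has expired. If it belongs to level $k$, cut $S_k$ by it with margin $2\lambda_k$. Deactivate level $k$ if $\operatorname{vol}(S_k)<(2\lambda_k/d)^d$. If the question was raised (step 5) and answered $0$, deactivate level $k-1$.
> 2. The *level of the round* is the smallest active $k$ with $\operatorname{width}(S_k,u_t)>w_k$, or $k=L+1$ if there is none.
> 3. The *hint* is $h_t=\min_{\phi\in S_{k-1}}\langle\phi,u_t\rangle$ if $k\ge2$ and level $k-1$ is active. Otherwise $h_t=0$.
> 4. If $k=L+1$, or level $k$ has an unopened answer, *wait*: post $[h_t-w_{k-1}]$ and never read the decision.
> 5. Otherwise *probe*. Let $z$ be the $\rho_k$-quantile of $\langle\phi,u_t\rangle$ for $\phi$ uniform in $S_k$. Ask $\max\{z,h_t-w_{k-1}\}$ and seal the answer for $D_k$ rounds. The question is *raised* if it exceeds $z$.

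The *dyadic ladder with horizon $m$* has $L=\lceil\log_2m\rceil$, $w_k=1/m$, $\rho_k=1/4$ and $D_k=2^k$. Its regret on $m$ rounds is $O(dT_\gamma\log^2(dm))$ (Lemma C.3). With $m=T$, this bound has the overhead that we want to remove.

**Why replay is not enough.** A test cannot be replayed if its context never returns. A second obstacle appears even when contexts do repeat.

**Example 4.1 (A gap between seals).** Let $d=1$ and $u_t=1$. Suppose the buyer behaves like a myopic buyer of value $1/2$. A seller aiming for regret $O(\log\log T)$ can post only $O(\log\log T)$ prices above $1/2$. If each has a preset seal, then $[\sqrt T,T]$ contains an interval $(D,D')$ with no seal length in it and with $D'/D=T^{\Omega(1/\log\log T)}$.

Now let the true value be $1$ and let $T_\gamma=D$. Lemma 2.1 says nothing about the shorter seals. If the buyer rejects those prices, the seller's estimate stays narrow and wrong for $D'$ rounds. This is far more than $T_\gamma\operatorname{polylog}T_\gamma$.

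The example is not a lower bound. It shows why we want a second source of truthfulness besides seals.

**Algorithm for unknown patience.** Let $s_1=200d$ and $s_{k+1}=s_k^{3/2}$. Let $L\ge1$ be the smallest index with $s_{L+1}\ge T$. We run an *outer ladder* with
$$w_k=s_{k+1}^{-39},\qquad D_k=\lceil s_k^{33}\rceil,\qquad \rho_1=1/4,\qquad \rho_k=1/s_k\ \ (k\ge2).$$
We make one change to it. A waiting round of level $k\le L$ is priced by a separate *module $k$*, which receives the context and the hint. Nothing outside that module reads the round's price or decision. Module $k$ receives at most $s_k^{36}$ rounds (Appendix D).

Module $1$ is the dyadic ladder with horizon $s_1^{36}$. Each other module first assumes that its hints are right. It predicts the answers to its own questions and cuts its feasible set without waiting for them. If an answer later contradicts its prediction, the module switches to a dyadic ladder.

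> **Algorithm 3: Module $k\ge2$.** Put $s=s_k$ and
> $$w=w_{k-1}=s^{-39},\quad \omega=s^{-36},\quad \beta=s^{-18},\quad \pi=s^{-21},\quad D=D_{k-1}=\lceil s^{22}\rceil .$$
> Start in normal mode with $P=[-2,2]^d$.
>
> *Normal mode.*
> 1. Choose $z$ by the first case that applies.
>    - (a) If $\operatorname{vol}(P)<(2w/d)^d$, set $z=1$.
>    - (b) If $\operatorname{width}(P,u_t)\le\omega$, set $z=\min_{\phi\in P}\langle\phi,u_t\rangle-\omega$.
>    - (c) If at least a $1/s$ fraction of $P$ has $\langle\phi,u_t\rangle\le h_t$, set $z=h_t-w$ and predict $\hat b=1$. Otherwise set $z=h_t+2w$ and predict $\hat b=0$.
> 2. If $z<\beta$, then with probability $\beta$ *withhold*: post $1$ and end the round.
> 3. Post $[z]$. In case (c) this is an *audit*: cut $P$ by $(u_t,z,\hat b)$ with margin $w$, and seal the answer $b$ for $D$ rounds. The audit *fails* if $b\ne\hat b$.
> 4. If the first failure is the $i$-th audit, made in round $t$, use amnesty mode $i$ from round $t+D$ on.
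>
> *Amnesty mode $i$.* Start a fresh dyadic ladder with horizon $s^{36}$. In each round:
>
> 5. With probability $(i-1)\pi$, withhold by posting $1$.
> 6. Otherwise, if the dyadic ladder would wait, post its price. If it would probe, post its price with probability $\pi$ and post $0$ otherwise.
> 7. The dyadic ladder processes the round exactly when the posted price equals its own.
>
> Only answers to audits and probes are ever read.

**Regret guarantee and its analysis.**

**Theorem 4.2.** *For every $\gamma\in[0,1)$ and all admissible $\theta$ and contexts, the algorithm above has regret*
$$O\big(d\log\log T+dT_\gamma\log^2(2dT_\gamma)\big).$$

For $T\ge d^2$, regret $\Omega(d\log\log T)$ is unavoidable even when $\gamma=0$ (Kleinberg and Leighton, 2003; Liu et al., 2021, Section 2.4). For fixed $d$ and $T\ge T_\gamma$, the second term is within a factor $O(\log^2(2T_\gamma))$ of the lower bound of Amin et al. (2013).

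The main step compares the buyer's options at the $i$-th audit. If he fails it, he can then buy only at price zero and collect at least a $1-i\pi$ fraction of his value in the module. If he passes, no continuation gives him more than that fraction. Withholding enforces this cap, and it also removes any gain from postponing a failure. So he never gives up current payoff to pass an audit.

A level with $T_\gamma$ well below $s_k^{22}$ has correct hints and costs $O(d)$. At any other level $\log s_k=O(\log (2T_\gamma))$, so the dyadic ladder's logarithms do not depend on $T$. The full proof is in Appendices C and D.

## AI Use Statement

This paper, including its proofs, was produced by an AI system and has not been checked by a human referee.

## References

- Amin, K., Rostamizadeh, A., and Syed, U. (2013). Learning prices for repeated auctions with strategic buyers. *NeurIPS*.
- Amin, K., Rostamizadeh, A., and Syed, U. (2014). Repeated contextual auctions with strategic buyers. *NeurIPS*.
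- Chen, Y., Lee, C.-W., Luo, H., and Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.
- Cohen, M., Lobel, I., and Paes Leme, R. (2020). Feature-based dynamic pricing. *Management Science*.
- Drutsa, A. (2017). Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. *WWW*.
- Feng, Y. and Rezaeimoghadam, A. (2026). Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.
- Golrezaei, N., Javanmard, A., and Mirrokni, V. (2021). Dynamic incentive-aware learning: Robust pricing in contextual auctions. *Operations Research*.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*.
- Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. (2022). Learning in Stackelberg games with non-myopic agents. *EC*. arXiv:2208.09407.
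- Kaplow, L. and Shavell, S. (1994). Optimal law enforcement with self-reporting of behavior. *Journal of Political Economy*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Liu, A., Paes Leme, R., and Schneider, J. (2021). Optimal contextual pricing and extensions. *SODA*. arXiv:2003.01703.
- Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Mohri, M. and Muñoz Medina, A. (2014). Revenue optimization in posted-price auctions with strategic buyers. arXiv:1411.6305.
- Zhiyanov, A. and Drutsa, A. (2020). Bisection-based pricing for repeated contextual auctions against strategic buyer. *ICML*.
- Zuo, S. (2026). The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093.

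## A Technical Background: Seals and Relaxed Cuts

**Proof of Lemma 2.1.** Modify the agent's optimal plan as follows. Best respond in round $t$. Through round $t+D-1$, follow the plan as though $y_t$ had been played. Best respond afterwards.

The payoffs in rounds $t+1,\dots,t+D-1$ keep the same distribution. Each later payoff is at least $0$ under the new plan and at most $1$ under the old one. By optimality, the gain in round $t$ is at most $\gamma^DT_\gamma\le T_\gamma e^{-D/T_\gamma}$. For an unread response, let $D\to\infty$. ∎

**Lemma A.1.** *If a convex body $S\subset\mathbb R^d$ has $\operatorname{width}(S,u)\ge w>0$, then any slab $\{z\le\langle\phi,u\rangle\le z+\mu\}$ contains at most a fraction $\mu d/w$ of its volume.*

*Proof.* Let $A$ be the largest $(d-1)$-volume of a section orthogonal to $u$. The cones from that section to the two extreme points give $\operatorname{vol}(S)\ge Aw/(d\|u\|)$. The slab contains volume at most $A\mu/\|u\|$. ∎

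**Lemma A.2.** *Let $0<\lambda\le\rho\le1/4$ and $\Phi=d\ln(2d/\lambda)$. Starting from $[-2,2]^d$, apply a sequence of cuts, each to a set of volume at least $(2\lambda/d)^d$. Suppose that:*

- *every cut with $b=1$ keeps at most a fraction $1-\rho/2$ of the volume;*
- *every cut with $b=0$, except possibly one, keeps at most a fraction $3\rho/2$.*

*Then there are at most $3\Phi/\rho$ cuts, and at most $4\Phi/\ln(1/\rho)$ of them have $b=0$.*

*Proof.* The cuts before the last reduce the log-volume by at most $\Phi$ in total. So at most $2\Phi/\rho+1$ cuts have $b=1$. Since $3\rho/2\le\sqrt\rho$ and $\Phi\ge\ln(1/\rho)>1$, the number with $b=0$ is at most
$$2\Phi/\ln(1/\rho)+2\le4\Phi/\ln(1/\rho)\le3\Phi .$$
The total is at most $2\Phi/\rho+4\Phi\le3\Phi/\rho$. ∎

## B Fixed-Game Analysis

### B.1 Proof of Theorem 3.2

Let $\Lambda=\ln(T_\gamma/\kappa)$ and $\varepsilon_j=\kappa16^{-j}$. A search in epoch $j$ makes $Q_j=O(q(\Lambda+j))$ queries. There are at most $J=\log_2T+1$ epochs, so all tests together cost at most $KJ$.

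Let $j^*$ be the first epoch with $2^{j}\ge2T_\gamma\ln(76T_\gamma^5/\kappa)$. For $j\ge j^*$, put $r=2^j/T_\gamma$. Since $r^4e^{-r/2}\le76$,
$$16^j\,T_\gamma e^{-r}=T_\gamma^5r^4e^{-r}\le\kappa .$$
By Lemma 2.1, all responses read in an epoch $j\ge j^*$ are $\varepsilon_j$-best.

*Early epochs.* We have $2^{j^*}=O(T_\gamma\Lambda)$ and $j^*=O(\Lambda)$. Apart from tests, the epochs up to $j^*$ contain at most $\sum_{j\le j^*}(Q_j+1)(2^j+1)=O(qT_\gamma\Lambda^2)$ rounds.

*Later exploitation.* Every completed epoch $j\ge j^*$ ends with a record whose action is $4^{-j}$-optimal. If the epoch ran a search, this follows from completeness and soundness. Otherwise a record from an epoch $i\ge j/2$ passed its tests with $\varepsilon_j$-best responses, and soundness applies because $\varepsilon_j\le\varepsilon_i$.

Unread responses are exact best responses. So playing recorded actions after epoch $j^*$ costs at most
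$$\sum_j(Q_{j+1}+1)\,2^{j+1}4^{-j}=O(q\Lambda).$$

*Later searches.* By completeness, a record made in an epoch $i\ge j^*$ passes every later test. The next search is therefore in epoch $2i+1$. These searches make
$$O\big(qJ+q\Lambda(1+\log J)\big)=O(qJ+q\Lambda^2)$$
queries in total. Adding the contributions proves the theorem. ∎

### B.2 Proof of the upper bound in Theorem 3.3

By Theorem 3.2, it suffices to give an $(O(n),n,\kappa)$-certifying search with $\kappa=W/(300nC^8)$.

**Structure.** Let $f(x)=\max_yV_y(x_y)$ and $f^*=\min_Xf$. Let $x^*_y$ be the least $s\ge0$ with $V_y(s)\le f^*$. Downward closure gives $x^*\in X$. If $x_y^*>0$, then $V_y(x^*_y)=f^*$. The slope bounds give two facts.

- **(F1)** If $y$ is $\varepsilon$-best at $x\in X$, then $V_y(x_y)\ge f^*-\varepsilon$, so $x_y\le x^*_y+C\varepsilon$.
- **(F2)** If $V_y(s)\le f^*+a$ with $a\ge0$, then $x^*_y\le s+Ca$.

By (F1) and the width assumption, any target that is a best response to some action has $x^*_y\ge W$. Every target with $V_y(x_y^*)=f^*$ is a best response to $x^*$. Hence:

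- **(F3)** Each target has either $x^*_y\ge W$, or $x^*_y=0$ and $V_y(0)<f^*$. Also $\mathrm{OPT}\le\max_{y:\,x^*_y>0}U_y(x^*_y)$.

**The search.** Put $\varepsilon=\kappa\delta$, $\alpha=23nC^3\varepsilon$ and $\sigma=3C^2\alpha$. Then $4C^3\sigma\le W\delta$.

1. Start with $G=(X-\mathbb R^n_{\ge0})\cap[-1,1]^n$. Let $c$ be the centroid of $G$, query its positive part $c_+\in X$, and receive $y$. If $\operatorname{width}(G,e_y)\le20nC\varepsilon$, stop with $\bar x=c_+$. Otherwise intersect $G$ with $\{x_y\ge c_y-2C\varepsilon\}$ and repeat. Fail if more than $4n\ln(2/\varepsilon)$ cuts are made.
2. For each $y$, bisect $[0,\bar x_y]$ down to length at most $\varepsilon$. At midpoint $s$, query $\bar x$ with coordinate $y$ replaced by $s$. Keep the upper half exactly when the response is $y$. Let $\hat x_y$ be the final lower endpoint, reset to $0$ if it is below $W/2$.
3. Let $Y$ be the support of $\hat x$. Fail if $Y=\varnothing$ or $\hat x+2\alpha\mathbf 1_Y\in X$. Otherwise return the tests $(\hat x-\sigma e_y,\,y)$ for $y\in Y$ and the action $\hat x-2\sigma e_{\hat y}$, where $\hat y$ maximizes $U_y(\hat x_y)$ over $Y$.

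This takes $O(n\log(1/\varepsilon))$ queries. The returned points lie in $X$ because $\hat x\le\bar x$ and $2\sigma\le W/2$.

**Completeness.** Suppose all responses are $\varepsilon$-best. By (F1), $G$ always contains $x^*-[0,C\varepsilon]^n$. Grünbaum's theorem says that each side of a hyperplane through the centroid of a convex body holds at least $1/e$ of its volume. With Lemma A.1, each cut removes at least a fraction $1/e-1/10>1/4$. So step 1 does not fail.

When step 1 stops, $x^*_y\le\bar x_y+20nC\varepsilon$ for the $\varepsilon$-best response $y$. Thus $f(\bar x)\le f^*+21nC^2\varepsilon$.

In step 2, every lower endpoint $s$ satisfies $s\le x^*_y+C\varepsilon$ by (F1). Every upper endpoint $s$ satisfies $V_y(s)\le f(\bar x)+\varepsilon$, so $x^*_y\le s+22nC^3\varepsilon$ by (F2). With (F3), this gives $\|\hat x-x^*\|_\infty\le\alpha$ and $Y=\operatorname{supp}(x^*)$.

If $\hat x+2\alpha\mathbf 1_Y$ were in $X$, then $f$ would be below $f^*$ there, by (F3). So step 3 does not fail. At the test for $y$, target $y$ pays the agent at least $f^*+(\sigma-\alpha)/C\ge f^*+2C\alpha$. Every other target pays at most $f^*+C\alpha$. The gap exceeds $\varepsilon$.

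**Soundness.** Suppose each test's prediction is $\varepsilon$-best. Since $x^*\in X$ and $\hat x+2\alpha\mathbf 1_Y\notin X$, some $y\in Y$ has $x^*_y<\hat x_y+2\alpha$. Its test gives
$$f(\hat x)\le V_y(\hat x_y-\sigma)+\varepsilon\le f^*+C(2\alpha+\sigma)+\varepsilon\le f^*+2C\sigma .$$
By (F2), $x^*\le\hat x+2C^2\sigma\mathbf 1$. Since $2C^2\sigma<W$, (F3) gives $\operatorname{supp}(x^*)\subseteq Y$ and
$$\mathrm{OPT}\le U_{\hat y}(\hat x_{\hat y})+2C^3\sigma .$$
Moving from the test for $\hat y$ to the returned action raises $V_{\hat y}$ by at least $\sigma/C>\varepsilon$. So $\hat y$ is the unique best response to that action. The principal loses at most $2C^3\sigma+2C\sigma\le\delta$. ∎

### B.3 Proof of the lower bound in Theorem 3.3

**Instance.** Use targets $0,1,2$ and $X=\{x\in[0,1]^3:x_1+x_2\le1\}$. Let $M=\lfloor\frac12\log_{20}T\rfloor$, and draw independent uniform signs $\xi_1,\dots,\xi_M$. For $k\le M$, let $\psi_k(r)$ be $(20^{-k}-r)/2$ clipped to $[0,20^{-k}/4]$. Set $\psi_k=0$ for $k>M$. Define
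$$g(s)=\sum_k\xi_k\psi_k(|s-\tfrac12|),\qquad \tau_1(s)=s+g(s),\qquad\tau_2(s)=s-g(s).$$
The functions $\psi_k$ vary on disjoint intervals, so $g$ is $\frac12$-Lipschitz. Both $\tau_i$ are increasing bijections of $[0,1]$. For $i=1,2$, set
$$V_0(s)=1-s,\qquad V_i(s)=1-\tau_i^{-1}(s),\qquad U_0(s)=\tfrac{1+s}2,\qquad U_i(s)=\tfrac s2 .$$
All targets tie at $(\frac12,\tau_1(\frac12),\tau_2(\frac12))$, so $C=2$ and $W=1/4$ are valid. The agent is myopic and breaks ties toward the smaller index.

Call a round *good* if target $0$ is attacked. This happens exactly when
$$x_0-x_2\le g(x_0)\le x_1-x_0. \tag{1}$$
This forces $x_0\le\frac12$, so $\mathrm{OPT}=3/4$. With $r=|x_0-\frac12|$, a good round costs $r/2$ and any other round costs at least $1/4$.

Let $\bar s=(x_1+x_2)/2$. Since $\tau_1(\bar s)+\tau_2(\bar s)=x_1+x_2$, the choice between targets $1$ and $2$ is decided by comparing $g(\bar s)$ with $x_1-\bar s$. So three comparisons of a value of $g$ with a threshold determine the response.

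**Revealing signs.** We reveal a growing prefix of the signs to the principal. Call a round *informative* if its response is not determined by the action and the current prefix. After such a round, reveal further signs until all three comparisons are determined. The unrevealed signs remain uniform.

Suppose $k$ signs are known. Wherever $\psi_{k+1}>0$, it is at least $19\sum_{j>k+1}\psi_j$. So the two values of $\xi_{k+1}$ give disjoint ranges for an undetermined value of $g$. Each new sign therefore settles a given comparison with probability at least $1/2$. An informative round reveals at most $6$ signs in expectation.

An informative round is good with probability at most $1/2$, by two cases.

- If $\psi_{k+2}(r)=0$, condition (1) depends only on $\xi_{k+1}$. It cannot hold for both values, or the response would be determined.
- If $\psi_{k+2}(r)>0$, the interval in (1) has length at most $2r<0.1\cdot20^{-k-1}$. The two ranges of $g(x_0)$ are more than $0.4\cdot20^{-k-1}$ apart, so at most one meets it.

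The second case also shows that, when $k\le M-2$, a round that is certainly good has $r\ge20^{-M}\ge T^{-1/2}$. Thus every round with $k\le M-2$ has expected cost at least $T^{-1/2}/8$.

**Conclusion.** Suppose at least $M-1$ signs are revealed with probability at least $1/2$. Then there are at least $(M-1)/12$ informative rounds in expectation, each of expected cost at least $1/8$. Otherwise the regret is at least $\sqrt T/16$. In both cases the regret, averaged over the signs, is $\Omega(\log T)$. ∎

## C Ladder Analysis

Let $\Phi_k=d\ln(2d/\lambda_k)$ and $N_k=3\Phi_k/\rho_k$. Let $B(\lambda)=\theta+[-\lambda/d,\lambda/d]^d$. This cube has volume $(2\lambda/d)^d$, and its points satisfy $|\langle\phi,u_t\rangle-v_t|\le\lambda$.

The lemmas below hold on every sample path, even if the ladder processes an adaptively chosen subset of rounds. Seals are always measured in real time.

**Lemma C.1 (Counts).** *Whatever the buyer does, level $k\le L$ probes at most $N_k$ times and waits at most $N_k(D_k-1)$ times. At most $4\Phi_k/\ln(1/\rho_k)$ of its probes are answered $0$.*

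*Proof.* The set $S_k$ does not change between a probe and its opening. By Lemma A.1, a slab of thickness $2\lambda_k$ in the probed direction holds at most a fraction $\rho_k/2$ of it. So an answer $1$ removes at least a fraction $\rho_k/2$. An answer $0$ to an unraised question keeps at most a fraction $3\rho_k/2$.

A raised question is answered $0$ at most once. After that the hint is $0$, so raised questions are negative and are answered $1$. Apply Lemma A.2, treating a final unopened answer as opened. Each probe causes at most $D_k-1$ waits. ∎

**Lemma C.2 (Valid hints).** *Suppose that for every $j\ge k$, all answers at level $j$ are $\lambda_j$-accurate. Then every round of level $j>k$, including $j=L+1$, satisfies $h_t\le v_t\le h_t+w_{j-1}$.*

*Proof.* For $j\ge k$, every cut of $S_j$ keeps $B(\lambda_j)$. So level $j$ never fails the volume test. While it is active, a raised question at level $j+1$ is at most $v_t-w_j$. Such a question is answered $1$, because $\lambda_{j+1}<w_j$.

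Hence all levels $j\ge k$ stay active and contain $\theta$. In a round of level $j>k$, the set $S_{j-1}$ has width at most $w_{j-1}$, which gives the claim. ∎

**Lemma C.3 (Dyadic ladder).** *On at most $m$ rounds, with $m\ge2$, the dyadic ladder with horizon $m$ makes $O(d\log^2(dm))$ probes and has regret $O(dT_\gamma\log^2(dm))$. If the buyer instead buys only at price $0$, every waiting price is $0$.*

*Proof.* Here $\lambda_k=1/(16dm)$ and $N_k=O(d\log(dm))$, which gives the probe count.

Let $k^*$ be the smallest $k$ with $2^k\ge T_\gamma\ln(16dm^2)$. If $T_\gamma\ge m$ or $k^*>L$, the trivial regret bound $m$ suffices. Otherwise Lemma 2.1 shows that Lemma C.2 applies at $k^*$. Each wait at a higher level then costs at most $2/m$. The levels up to $k^*$ wait $O(2^{k^*}d\log(dm))$ times in total. This proves the regret bound.

If the buyer buys only at price $0$, every cut keeps the origin. So every hint is at most $0$. ∎

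## D Audit and Amnesty Analysis

For the outer ladder, $2d/\lambda_k\le8d^2s_k^{59.5}\le s_k^{62}$, so $\Phi_k\le62d\ln s_k$. Since $s_k\ge200d$, Lemma C.1 gives the following counts.

- Level $k$ makes at most $186\,d\,s_k\ln s_k\le s_k^3$ probes.
- Module $k$ receives at most $s_k^{36}$ rounds.
- Level $1$ makes $O(d\log(2d))$ probes.
- At each level $k\ge2$, at most $248d$ probes are answered $0$.

In Sections D.1 and D.2, fix a module $k\ge2$ and use the notation of Algorithm 3.

### D.1 Audit counts and buyer payoffs

**Lemma D.1.** *Whatever the hints and decisions are, there are at most $s^3$ audits, and at most $160d$ of them predict $0$.*

*Proof.* At an audit, $P$ has width greater than $\omega$. By Lemma A.1, a slab of thickness $3w$ holds at most a fraction $3ds^{-3}\le1/(2s)$ of it.

A prediction $1$ removes everything below $h_t-2w$, which is at least a fraction $1/(2s)$. A prediction $0$ keeps only what lies below $h_t+3w$, which is at most a fraction $3/(2s)$. Case (a) enforces the volume condition of Lemma A.2. Apply that lemma with $\rho=1/s$, $\lambda=w$ and $\Phi\le40d\ln s$. ∎

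**Lemma D.2.** *Let $1\le i\le s^3$. Consider a round $r$ of the module, conditioned on the past and the context.*

1. *In normal mode, or in an amnesty mode $i'>i$, the buyer's expected payoff is at most $(1-i\pi)v_r$.*
2. *In amnesty mode $i$, a buyer who buys exactly at price $0$ throughout that mode has expected payoff at least $(1-i\pi)v_r$.*

*Proof.* In normal mode, either the price is at least $\beta$, or it is $1$ with probability $\beta$. Since $v_r\le1$, both cases give expected payoff at most $(1-\beta)v_r$. Also $\beta=s^3\pi\ge i\pi$. In mode $i'$, the price is $1$ with probability at least $(i'-1)\pi\ge i\pi$. This proves part 1.

For part 2, all waiting prices are $0$ by Lemma C.3. So the price is $0$ with probability at least $(1-(i-1)\pi)(1-\pi)\ge1-i\pi$. ∎

### D.2 False predictions are never confirmed

**Lemma D.3 (Amnesty).** *For every $\gamma$, each audit before the module's first failure has a $0$-accurate prediction. Hence $P\supseteq B(w)$ until that failure.*

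*Proof.* Consider such an audit, the $i$-th, made in round $t$. Its prediction equals its answer. If $z\notin(0,1)$, the answer is $0$-accurate by definition. Otherwise, suppose it is not $0$-accurate. Then the opposite decision pays the buyer strictly more in round $t$.

Let $\mathcal P$ be the optimal plan that begins with his actual decision. Define another plan $\mathcal P'$ as follows.

- In round $t$, make the opposite decision. The module will then enter amnesty mode $i$ in round $t+D$.
- Before round $t+D$, follow $\mathcal P$ as though the original decision had been made.
- From round $t+D$ on, use private coins to simulate the module as it would have continued under $\mathcal P$. Feed $\mathcal P$ these simulated rounds together with the real rounds outside the module, and follow $\mathcal P$ in the latter.
- In the real rounds of the module from $t+D$ on, buy exactly at price $0$.

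The outer ladder and the other modules never read this module's prices or decisions. The module itself does not react to round $t$ before round $t+D$. So the history fed to $\mathcal P$ has the same distribution as the real history under $\mathcal P$.

The two plans therefore have equal expected payoffs in rounds $t+1,\dots,t+D-1$, and in all later rounds outside the module. They also give the same expectation to
$$Z=\sum_{r\ge t+D,\ r\text{ in the module}}\gamma^{r-t}v_r .$$
Under $\mathcal P$, the module is always in normal mode or in a mode $i'>i$. By Lemma D.2, $\mathcal P$ earns at most $(1-i\pi)\mathbb EZ$ in the rounds counted by $Z$, while $\mathcal P'$ earns at least that much.

So $\mathcal P'$ is strictly better than $\mathcal P$, and so is one of the deterministic plans that it mixes. This contradicts optimality. Finally, a $0$-accurate cut with margin $w$ keeps $B(w)$. ∎

### D.3 Proof of Theorem 4.2

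Level $1$ and its module cost $O(dT_\gamma\log^2(2d))$, by the probe count and Lemma C.3.

Call $k\in\{2,\dots,L+1\}$ *calm* if $T_\gamma\le s_k^{22}/(100\ln s_k)$. In that case
$$T_\gamma e^{-D_{k-1}/T_\gamma}\le s_k^{-78}<s_k^{-41}\le\lambda_{k-1}. \tag{2}$$
Every level above a calm level is calm. So by Lemmas 2.1 and C.2, every round of a calm level $k$ satisfies $h_t\le v_t\le h_t+w_{k-1}$.

If $k$ is not calm, then
$$s_k^{22}\le100\,T_\gamma\ln s_k\qquad\text{and}\qquad s_k^{21}\le100\,T_\gamma. \tag{3}$$

**Calm levels $k\le L$.** At most $248d$ outer probes are answered $0$. Each of the at most $s^3$ others costs at most $2w$.

An audit that predicts $1$ asks $z\le v_t-w$, and one that predicts $0$ asks $z\ge v_t+w$. By (2), its answer is $s^{-78}$-accurate, so no audit fails. The module stays in normal mode with $P\supseteq B(w)$, and case (a) never occurs. The module's costs are as follows.

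- Rounds of case (b) that are not withheld, and audits that predict $1$, cost at most $2\omega$ each. They total at most $2$.
- Audits that predict $0$ cost at most $160d$ in total.
- A withheld round has $v_t\le z+2\omega\le3\beta$. These rounds have expected total cost at most $s^{36}\cdot\beta\cdot3\beta=3$.

Each calm level thus costs $O(d)$. Since $L=O(\log\log T)$, they cost $O(d\log\log T)$ together.

**Other levels $2\le k\le L$.** We divide their rounds into six groups.

1. There are at most $2s^3$ outer probes and audits.
2. In either mode, a round is withheld with probability at most $\beta$. The expected number of such rounds is at most $s^{18}$.
3. By Lemma D.3, the remaining rounds before the first failure fall in case (b) with $\theta\in P$. They cost at most $2$ in total.
4. At most $D\le s^{22}+1$ rounds lie between the first failure and the switch to amnesty mode.
5. The rounds processed by the dyadic ladder cost $O(dT_\gamma\log^2s)$, by Lemma C.3.
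6. The remaining rounds post $0$ in place of a probe. Each attempt that is not withheld becomes a probe with probability at least $\pi$, and there are $O(d\log^2s)$ probes. So the expected number of these rounds is $O(d\,s^{21}\log^2s)$.

By (3), the total is $O(dT_\gamma\log^2s_k)$. The numbers $\ln s_k$ grow geometrically, and at these levels they are at most $\ln(100T_\gamma)$. These levels therefore cost $O(dT_\gamma\log^2(2T_\gamma))$ together.

**Level $L+1$.** If it is calm, its rounds cost at most $2w_LT\le2$ in total. Otherwise (3) gives $T\le s_{L+1}\le100T_\gamma$, and the trivial bound $T$ suffices.

Summing over all levels gives regret $O\big(d\log\log T+dT_\gamma\log^2(2dT_\gamma)\big)$. ∎
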